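# Attainability without Randomization: A Series Test for Equalized Odds with Discrete Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic classifier satisfies Equalized Odds exactly when certain subset sums of conditional probabilities agree across groups. Tang and Zhang (2022) argue that this requires a special coupling between the classifier and the data. We ask how rich a discrete feature must be for such an agreement to occur by chance. We perturb every conditional probability of a countable feature independently, by noise of arbitrarily small variance. For tails of exponential type, a non-trivial fair deterministic classifier exists with positive probability if and only if an explicit series converges. The test covers any number of groups and labels, unequal tails, and the critical cases. With two groups, a binary target and a common tail $w(n)$, the probability is one if $\sum_n(2^nw(n))^{-2}<\infty$ and zero otherwise. The same series governs optimality. If it converges, a finite refinement of the feature lets exactly fair deterministic classifiers approach every fair stochastic classifier, with high probability. If it diverges, only the constant classifiers are fair, even after refinement.

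## 1 Introduction

Equalized Odds (Hardt et al., 2016) asks that a prediction be independent of the protected feature given the target. It is usually enforced by randomizing some decisions, which can be hard to justify to the people affected. One would therefore like to know when randomization can be avoided.

Tang and Zhang (2022, Theorem 4) express the fairness of a deterministic classifier as a system of equalities between subset sums of $P_{X|AY}$. They conclude that deterministic fairness fails in general. For a feature $X$ with finitely many values this is correct, since there are finitely many classifiers and each non-constant one is fair only on a null set of distributions. For an atomless $X$ the opposite holds, since deterministic classifiers reproduce the rates of all stochastic ones (Dvoretzky et al., 1951).

Counts, such as numbers of claims or hospital visits, lie between these cases. Each non-constant classifier is still fair only on a null set, but there are uncountably many classifiers. This suggests a question that, to our knowledge, has not been studied:

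*For which discrete features does an exactly fair deterministic classifier exist without any coupling in the data?*

We make three contributions.

- We give a series test for attainability. For geometric tails it reduces to a linear program, and for a common tail it becomes a zero–one law.
- We determine when the ROC feasible area of deterministic classifiers has positive measure. This happens at a second, strictly higher threshold.
- We show that, after a sufficiently fine refinement of the feature, forbidding randomization costs either almost nothing or all predictive power. The series decides which.

The main tool is a maximal inequality for random subset sums that extends from one group to products of groups.

## 2 Preliminaries

This section fixes the notation and gives a precise meaning to uncoupled data. All proofs are in Appendix A.

### 2.1 Equalized Odds and ROC Feasible Areas

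The protected feature $A$ takes values in $\{1,\dots,k\}$, the target $Y$ in $\{0,\dots,m-1\}$, and the feature $X$ in $\mathbb N=\{0,1,\dots\}$. We assume that $k,m\ge2$ and that every pair $(a,y)$ has positive probability.

A classifier accepts $(a,n)$ with probability $f(a,n)$. It is *deterministic* if $f$ takes only the values $0$ and $1$. Its positive rates are
$$\gamma_{ay}(f)=\sum_n f(a,n)\,P_{X|AY}(n\mid a,y).$$
It is *fair*, that is, it satisfies Equalized Odds, if these rates do not depend on $a$. The common rates then form its ROC point $\gamma\in[0,1]^m$. It is *non-trivial* if the coordinates of $\gamma$ are not all equal.

Let $\Omega_{\rm sto}$ be the set of ROC points of all fair classifiers, and let $\Omega_{\rm det}$ be the corresponding set for deterministic ones. For $m=2$ these are the ROC feasible areas of Tang and Zhang. Our negative results also cover deterministic predictors with more than two outputs, because each level set of a fair predictor defines a fair binary classifier.

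### 2.2 Uncoupled Data

Fix positive probability mass functions $w_{ay}$ on $\mathbb N$, called the *reference model*, and any $\sigma>0$. Let the variables $\log\xi_{ay}(n)$ be independent with law $\mathcal N(-\sigma^2/2,\sigma^2)$, and put
$$q_{ay}(n)=w_{ay}(n)\,\xi_{ay}(n),\qquad Z_{ay}=\sum_n q_{ay}(n),\qquad P_{X|AY}(n\mid a,y)=\frac{q_{ay}(n)}{Z_{ay}}.$$
Thus every logit receives independent Gaussian noise, in the spirit of smoothed analysis (Spielman and Teng, 2004). The symbols $\mathbb P$ and $\mathbb E$ refer to this noise. The classifier is chosen with full knowledge of the resulting distribution, as in the large sample limit.

We write $u\asymp v$ if $u/v$ lies between two positive constants. The reference model is of *exponential type* if, for all $a$ and $y$,
$$w_{ay}(n+1)\asymp w_{ay}(n)\asymp\sum_{j\ge n}w_{ay}(j).$$
Geometric, negative binomial and logarithmic distributions are examples.

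## 3 Attainability with Deterministic Prediction

We state the general test first and then solve it in two settings.

### 3.1 The Series Test

Define
$$\mathcal E=\sum_{n_1,\dots,n_k\ge0}2^{-(n_1+\dots+n_k)}\prod_{y}\frac{\min_a w_{ay}(n_a)}{\prod_a w_{ay}(n_a)}. \tag{1}$$

**Theorem 1 (Condition for Deterministic Attainability).**

1. *If $\mathcal E<\infty$, then every non-empty open set $U\subset(0,1)^m$ meets $\Omega_{\rm det}$ with positive probability.*
2. *If $\mathcal E=\infty$ and the reference model is of exponential type, then almost surely the only fair deterministic classifiers are the two constants.*

The criterion does not involve $\sigma$. Each feature value offers each group one binary decision, which accounts for the factor $2^{-\sum n_a}$. The other factor measures how precisely the rates must already agree for the remaining values to be able to close the gap.

### 3.2 Geometric Tails with Different Rates

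**Corollary 2 (Attainability as a Division Problem).** *Suppose that $w_{ay}(n)\asymp2^{-\alpha_{ay}n}$ with $\alpha_{ay}>0$. A non-trivial fair deterministic classifier exists with positive probability if and only if there are $\theta_{ay}\ge0$ such that*
$$\sum_a\theta_{ay}=1\quad\text{for every }y,\qquad\sum_y(1-\theta_{ay})\,\alpha_{ay}<1\quad\text{for every }a.$$

Informally, each group has a budget of one bit per feature value, and matching a prescribed rate for label $y$ costs it $\alpha_{ay}$ bits. For each label, one group is exempt because it sets the common rate. Fairness is attainable when these exemptions can be divided so that every group stays under budget.

### 3.3 A Common Tail

The probability in Theorem 1(1) may be small. When the likelihood ratios of the reference model are bounded, existence becomes certain.

**Theorem 3 (Zero–One Law).** *Suppose that $w_{ay}(n)\asymp w(n)$ for all $a,y$, and that $w(n+1)/w(n)\to\lambda\in[0,1]$. If*
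$$\sum_n 2^{-kn}\,w(n)^{-m(k-1)}<\infty, \tag{2}$$
*then almost surely there are infinitely many non-trivial fair deterministic classifiers. Otherwise, almost surely every fair deterministic classifier is constant.*

On the convergent side of (2), the subset-sum equalities therefore have non-trivial solutions for almost every distribution, however small the noise.

## 4 Optimality with Deterministic Prediction

We now turn from the existence of fair classifiers to the range of performance they offer.

### 4.1 Size of the ROC Feasible Area

**Theorem 4 (Condition for a Feasible Area of Positive Measure).** *Let the reference model be of exponential type. Then $\Omega_{\rm det}$ has positive Lebesgue measure with positive probability if and only if*
$$\sum_n\frac{2^{-n}}{\prod_y w_{ay}(n)}<\infty\qquad\text{for every group }a.$$

In the setting of Corollary 2 this reads $\sum_y\alpha_{ay}<1$, so no group receives an exemption.

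### 4.2 Comparison with Stochastic Prediction

A few large atoms can keep $\Omega_{\rm det}$ far from $\Omega_{\rm sto}$. To remove this effect, define the *$(N,L)$-refinement* of the reference model. Each of the values $0,\dots,N-1$ is split into $L$ sub-values of equal reference probability, and the other values are unchanged. Every value and sub-value then receives its own noise. Below, both feasible areas belong to this perturbed distribution.

**Theorem 5 (All-or-Nothing Cost of Determinism).**

1. *Suppose that $\mathcal E<\infty$ and $0<\varepsilon<1$. For all large $N$, and then all large $L$, with probability at least $1-\varepsilon$ every point of $\Omega_{\rm sto}$ is within sup-norm distance $\varepsilon$ of $\Omega_{\rm det}$.*
2. *Suppose that $\mathcal E=\infty$ and the reference model is of exponential type. For all $N$ and $L$, almost surely $\Omega_{\rm det}=\{\mathbf 0,\mathbf 1\}$.*

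In part 1 fairness is exact, and only performance is approximated. The expected loss of a fair classifier is affine in its ROC point. Hence the best fair deterministic classifier comes within $O(\varepsilon)$ of the optimal stochastic in-processing classifier.

## 5 Illustrative Examples

The table lists the consequences of Theorems 3 and 4 for two groups, a binary target and a common tail.

| Tail $w(n)$ | Non-trivial fair classifier (almost surely) | Feasible area of positive measure (with positive probability) |
|---|---|---|
| Poisson | no | no |
| $\lambda^n$ | iff $\lambda>1/2$ | iff $\lambda>1/\sqrt2$ |
| $n^{r-1}2^{-n}$ | iff $r>3/2$ | no |
| $n^{r-1}2^{-n/2}$ | yes | iff $r>3/2$ |

With $k$ groups and a binary target, the geometric threshold is $2^{-k/(2k-2)}$. It increases from $1/2$ towards $1/\sqrt2$.

The alignment of the tails also matters. Let group 1 have exponents $(\alpha_{10},\alpha_{11})=(100,\,0.9)$. By Corollary 2, fairness is attainable with positive probability if group 2 has exponents $(0.9,\,100)$. It is almost surely unattainable if group 2 has the same exponents as group 1.

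Finally, consider two conditionally independent Poisson counts, with arbitrary positive means depending on $(a,y)$. Enumerating $\mathbb N^2$ by diagonals gives $w_{ay}(n)\ge2^{-o(n)}$, so $\mathcal E<\infty$. Two Poisson features thus pass a test that one fails.

## 6 Further Discussions

### 6.1 Previous Results on Deterministic Fair Classification

Agarwal and Deshpande (2022) exhibit finite distributions on which randomized fair classifiers outperform deterministic ones. Cotter et al. (2019) approximate stochastic classifiers by deterministic ones, with errors controlled by the sizes of the atoms. Noarov and Roth (2026) handle atoms when derandomizing approximate multicalibration. These results do not decide exact attainability on a countable feature space. Measure-theoretic genericity was used in fairness by Nilforoshan et al. (2022), for a question about Pareto efficiency.

### 6.2 Previous Results on Random Subset Sums

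The rates available to one group form an *achievement set*; see Kula and Nowakowski (2023). For related random self-similar and self-affine sets, positive measure is known in the strictly supercritical regime (Peres et al., 2006; Jordan et al., 2007). Baker et al. (2025) obtain interior points under a stronger condition. Part 1 of Proposition 7 below uses the standard $L^2$ method of this literature.

The converse needs more, because a first-moment bound misses critical cases and all branches of the tree of subsets share the same noise. Our starting point is the quadratic overlap estimate used for critical random Cantor sets by Zhang (2020) and by Vardakis and Volberg (2022). We strengthen it to a maximal inequality, with Maz'ya's truncation method as the last step. That inequality tensorizes, which lets us treat $k$ groups at $k$ unrelated scales. The resulting test is analogous to the capacity criterion of Lyons (1992) for independent percolation on trees. We know of no earlier such test for subset sums.

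### 6.3 Limitations

The general converse assumes exponential type. The classifiers we obtain depend on the exact distribution and may have no finite description. They need not be monotone, so people with adjacent counts may receive different decisions. Those in Theorem 3 may also accept very few people. The results describe what is attainable and do not provide a learning algorithm.

## 7 Conclusion

For uncoupled data with a countable feature of exponential type, one series decides whether Equalized Odds needs randomization. When it diverges, exact fairness forces a deterministic classifier to be constant. When it converges, non-trivial deterministic fairness occurs with positive probability, and after a fine enough refinement it is nearly optimal with high probability. Extending the test to irregular tails is a natural next problem.

## Appendix A. Proof for Theorems

We write $|S|$ for Lebesgue measure, $\|\cdot\|$ for the sup norm of a vector, and $|\mathbf n|=\sum_an_a$ for $\mathbf n\in\mathbb N^k$. Products, quotients and inequalities between vectors are coordinatewise. The positive constants $C$ and $\delta$ may change from line to line.

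Put $q_a(n)=(q_{ay}(n))_y\in\mathbb R^m$, $q(n)=(q_a(n))_a\in\mathbb R^{km}$ and $R(N)=\sum_{n\ge N}q(n)$. Define the almost surely compact sets
$$K_a^{(N)}=\Big\{\sum_{n\ge N}\epsilon_nq_a(n):\epsilon_n\in\{0,1\}\Big\},\qquad K^{(N)}=\prod_aK_a^{(N)},\qquad K=K^{(0)}.$$
The set $K$ is a union of $2^{kN}$ translates of $K^{(N)}$. Hence a linear image of $K$ has positive measure exactly when the same image of $K^{(N)}$ does.

### A.1 A Maximal Inequality

In this subsection the reference model is of exponential type. Let $\ell_{ay}(n)$ be the largest power of two not exceeding $\min_{j\le n}w_{ay}(j)$, so that $\ell_{ay}(n)\asymp w_{ay}(n)$. Let $\mathcal D_{a,n}$ be the standard grid of half-open boxes in $\mathbb R^m$ with sides $\ell_{ay}(n)$. For each $a$ these grids are nested.

A *step function* for a grid is a non-negative function that is constant on cells and vanishes on all but finitely many of them.

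**Lemma 6.** *Let $(g_{\mathbf n})$ be a finite family in which $g_{\mathbf n}$ is a step function for $\mathcal D_{1,n_1}\times\dots\times\mathcal D_{k,n_k}$. Then, with $C$ independent of the family,*
$$\mathbb E\int\sup_{z\in K}\Big(\sum_{\mathbf n}g_{\mathbf n}(x+z)\Big)^2dx\le C\sum_{\mathbf n}2^{|\mathbf n|}\|g_{\mathbf n}\|_2^2.$$

*Proof.* Steps 1–3 treat a single group, whose index we drop. Write $Mg(x)=\sup_{z\in K}\sum_ng_n(x+z)$, and let $\Pi_n$ denote averaging over the cells of $\mathcal D_n$.

**Step 1: overlap.** Put $s_1=q(n)$, $s_2=q(n+1)$, $s_3=0$ and $s_4=s_1+s_2$. Then $K^{(n)}=\bigcup_i(s_i+K^{(n+2)})$. For a fixed set $S$ of finite measure, put $S'=\bigcup_i(S-s_i)$.

Coordinate $y$ of $s_1-s_2$ equals $w_y(n)(\xi-r\xi')$, where $\xi,\xi'$ are independent noise variables and $r$ stays in a compact subset of $(0,\infty)$. The density of $\xi-r\xi'$ is bounded below on $[-1,1]$, uniformly in such $r$. So the density of $s_1-s_2$ is at least $\delta/|D|$ on $D-D$ for every cell $D\in\mathcal D_n$. It follows that
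$$\mathbb E\,|(S-s_1)\cap(S-s_2)|\ge\delta\sum_D\frac{|S\cap D|^2}{|D|}=\delta\|\Pi_n1_S\|_2^2,$$
and therefore
$$\mathbb E|S'|\le4|S|-\delta\|\Pi_n1_S\|_2^2. \tag{3}$$
A translate of a cell meets at most $2^m$ cells. By Cauchy–Schwarz, for every value of the $s_i$,
$$\|\Pi_n1_{S'}\|_2\le4\cdot2^{m/2}\,\|\Pi_n1_S\|_2. \tag{4}$$

**Step 2: a weak inequality.** We claim that
$$\mathbb E\,|\{Mg\ge1\}|\le C\sum_n2^n\|g_n\|_2^2. \tag{5}$$
Adding each odd-indexed $g_n$ to $g_{n+1}$ increases the right side by at most a constant factor. We may thus assume that only even indices occur. For even $n$ put
$$M_n(x)=\sup_{z\in K^{(n)}}\sum_{j\ge n}g_j(x+z),\qquad M_n'(x)=\max_iM_{n+2}(x+s_i).$$

Let $\bar g_n(x)$ be the maximum of $g_n\big(x+(i_y\ell_y(n))_y\big)$ over integers $0\le i_y\le\lceil R_y(n)/\ell_y(n)\rceil$. This is a step function for $\mathcal D_n$. Since $0\le z\le R(n)$ on $K^{(n)}$, we have $M_n\le M_n'+\bar g_n$. The variables $R_y(n)$ are independent with means $O(\ell_y(n))$, so
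$$\mathbb E\|\bar g_n\|_2^2\le\|g_n\|_2^2\;\mathbb E\prod_y\big(2+R_y(n)/\ell_y(n)\big)\le C\|g_n\|_2^2. \tag{6}$$

Let $\phi(t)=\min(t,1)^2$ and $\Phi(t)=\int_0^t\phi$. As $\phi$ is $2$-Lipschitz on $[0,\infty)$,
$$\int\Phi(M_n)\le\int\Phi(M_n')+\int\bar g_n\,\phi(M_n')+\|\bar g_n\|_2^2. \tag{7}$$
Put $S_t=\{M_{n+2}>t\}$ and $H=\int_0^1t^2\|\Pi_n1_{S_t}\|_2^2\,dt$. The sets $S_t$ are independent of the $s_i$, and $\{M_n'>t\}=S_t'$. Integrating (3) against $\phi(t)\,dt$ gives
$$\mathbb E\int\Phi(M_n')\le4\,\mathbb E\int\Phi(M_{n+2})-\delta\,\mathbb EH.$$
Using $\Pi_n\bar g_n=\bar g_n$, (4) and Cauchy–Schwarz, we also have, with the same $\delta$,
$$\int\bar g_n\,\phi(M_n')=\int_0^12t\,\langle\bar g_n,\Pi_n1_{S_t'}\rangle\,dt\le C\|\bar g_n\|_2\sqrt H\le\delta H+C\|\bar g_n\|_2^2.$$

Insert these two bounds and (6) into (7). The terms containing $H$ cancel, leaving
$$\mathbb E\int\Phi(M_n)\le4\,\mathbb E\int\Phi(M_{n+2})+C\|g_n\|_2^2.$$
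All these quantities are finite by downward induction, since $M_n=0$ for large $n$ and $H\le\int\Phi(M_{n+2})$. Iterating and using $\Phi(1)=1/3$ proves (5).

**Step 3: truncation.** For $i\in\mathbb Z$ let $\tau_i(t)=\min\{(2^{-i}t-1)_+,1\}$, and put
$$g_n^{(i)}=\tau_i(g_0+\dots+g_n)-\tau_i(g_0+\dots+g_{n-1}).$$
Because the grids are nested, $g_n^{(i)}$ is a step function for $\mathcal D_n$. The identity $\sum_i2^i\tau_i(t)=t$ gives $\sum_i2^ig_n^{(i)}=g_n$, and hence $\sum_i4^i(g_n^{(i)})^2\le g_n^2$. Also, $Mg>2^{i+1}$ implies $Mg^{(i)}\ge1$. By (5),
$$\mathbb E\|Mg\|_2^2\le C\sum_i4^i\,\mathbb E|\{Mg>2^{i+1}\}|\le C\sum_n2^n\|g_n\|_2^2.$$

**Step 4: several groups.** We use induction on $k$. Write $x=(x_1,x')$, $\mathbf n=(n_1,\mathbf n')$ and $K=K_1\times K'$, and define
$$h_{n_1}(x_1,x')=\sup_{z'\in K'}\sum_{\mathbf n'}g_{n_1,\mathbf n'}(x_1,x'+z').$$
Then $\sup_{z\in K}\sum_{\mathbf n}g_{\mathbf n}(x+z)\le\sup_{z_1\in K_1}\sum_{n_1}h_{n_1}(x_1+z_1,x')$. For fixed $K'$ and $x'$, the function $h_{n_1}(\cdot,x')$ is a step function for $\mathcal D_{1,n_1}$.

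Since $K_1$ is independent of $K'$, Step 3 bounds the left side of the lemma by $C\sum_{n_1}2^{n_1}\mathbb E\|h_{n_1}\|_2^2$. Applying the induction hypothesis for each fixed $n_1$ and $x_1$ completes the proof. ∎

### A.2 From Volumes to Classifiers

Let $\pi:\mathbb R^{km}\to\mathbb R^d$ be a linear surjection. For a set $I$ of $d$ coordinates, let $\pi_I$ be the corresponding square submatrix. Define
$$V_\pi(\mathbf n)=\max_I|\det\pi_I|\prod_{(a,y)\in I}w_{ay}(n_a),\qquad\mathcal E_\pi=\sum_{\mathbf n}\frac{2^{-|\mathbf n|}}{V_\pi(\mathbf n)}.$$

**Proposition 7.**

1. *For any positive summable weights, $\mathbb E\big[1/|\pi K|\big]\le C\mathcal E_\pi$, where $C$ depends only on $\sigma$ and $d$.*
2. *For a reference model of exponential type, $\mathbb E|\pi K|\le C/\mathcal E_\pi$, where $1/\infty=0$.*

*Proof.* (1) Generate $z,z'\in K$ by choosing all coefficients with independent fair coins, and write $\Pr$ for probability over the coins. The function $x\mapsto(2r)^{-d}\Pr(\|\pi z-x\|\le r)$ is a probability density supported on the closed $r$-neighborhood $T_r$ of $\pi K$. By Cauchy–Schwarz,
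$$1/|T_r|\le(2r)^{-d}\Pr\big(\|\pi(z-z')\|\le2r\big).$$

The event that the two coin sequences of group $a$ first disagree at $n_a$, for every $a$, has probability $2^{-|\mathbf n|-k}$. Fix such coins and a set $I$ attaining $V_\pi(\mathbf n)$. Condition on all the noise except the variables $\xi_{ay}(n_a)$ with $(a,y)\in I$. Then $\pi(z-z')$ has density at most $C/V_\pi(\mathbf n)$. Hence $\mathbb E[1/|T_r|]\le C\mathcal E_\pi$. Let $r\downarrow0$ and use monotone convergence.

(2) Let $\mathcal K$ be the unit ball of $\ker\pi$, and let $U_{\mathbf n}$ be the union of the cells of $\prod_a\mathcal D_{a,n_a}$ that meet $\mathcal K$. These sets are uniformly bounded. Moreover, $\pi U_{\mathbf n}$ lies in the image of the box $\prod_{a,y}[-w_{ay}(n_a),w_{ay}(n_a)]$. By the volume formula for zonotopes, this image has measure $2^d\sum_I|\det\pi_I|\prod_Iw_{ay}(n_a)$. Thus $|U_{\mathbf n}|\le CV_\pi(\mathbf n)$.

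Put $e_{\mathbf n}=2^{-|\mathbf n|}/V_\pi(\mathbf n)$. For a finite non-empty $F\subset\mathbb N^k$, let $\Sigma=\sum_Fe_{\mathbf n}$ and $g_{\mathbf n}=(e_{\mathbf n}/\Sigma)1_{U_{\mathbf n}}$ for $\mathbf n\in F$. Then $\sum_Fg_{\mathbf n}=1$ on $\mathcal K$. Fubini's theorem and Lemma 6 give
$$\mathbb E|\pi K|\le C\,\mathbb E|\mathcal K-K|\le C\sum_F2^{|\mathbf n|}\frac{e_{\mathbf n}^2}{\Sigma^2}V_\pi(\mathbf n)=\frac C\Sigma.$$
Let $F$ increase to $\mathbb N^k$. ∎

It remains to account for the normalizers $Z$. For $c\in(0,\infty)^{km}$ write $\pi_c(z)=\pi(z/c)$. The series $\mathcal E_{\pi_c}$ and $\mathcal E_\pi$ converge together. Let $\Gamma(f)=(\gamma_{ay}(f))_{a,y}$, fix $b\in\mathbb R^d$, and put $\mathcal L=\pi^{-1}(b)\cap(0,1)^{km}$.

**Lemma 8.**

1. *Suppose that for each $c$, almost surely $|\pi_cK|>0$. Then every non-empty relatively open $O\subset\mathcal L$ contains, with positive probability, the rates $\Gamma(f)$ of some deterministic $f$.*
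2. *Suppose that for each $c$, almost surely $|\pi_cK|=0$. Then almost surely no deterministic $f$ has $\Gamma(f)\in\mathcal L$.*

*Proof.* Fix $N$ and the decisions on the values below $N$, such that each group has an accepted value and a rejected value. Let $u\in\mathbb R^{km}$ be the accepted $q$-mass among these values. The accepted and rejected masses are independent and have positive densities on $(0,\infty)^{km}$. So, given $(q(n))_{n\ge N}$, the pair $(u,Z)$ has a density that is positive on
$$\{(u,c):u>0,\ c>u+R(N)\}. \tag{8}$$
The completions of the fixed decisions have rates $(u+z)/Z$ with $z\in K^{(N)}$. By Fubini's theorem, almost surely the assumed property of $|\pi_cK^{(N)}|$ holds for almost every $c$.

(1) Take $N=2$, and shrink $O$ so that $O\subset[\tau,1-\tau]^{km}$ for some $\tau>0$. If $|\pi_cK^{(2)}|>0$, then $cO-K^{(2)}$ has positive measure, by integration along the fibers of $\pi_c$. If also $c>R(2)/\tau$, every $u$ in this set satisfies (8). Hence $u\in ZO-K^{(2)}$ with positive probability, and then some completion has its rates in $O$.

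(2) A completion with rates in $\mathcal L$ requires $\pi_Zu\in b-\pi_ZK^{(N)}$. This confines $(u,Z)$ to a null set. Every deterministic $f$ with rates in $(0,1)^{km}$ completes one of the countably many initial decisions considered above. ∎

### A.3 Proof for Theorem 1 and Corollary 2

From now on, except in Section A.5, let $d=m(k-1)$ and
$$\pi(z)=(z_{ay}-z_{ky})_{a<k,\;y}.$$
Fairness means $\Gamma(f)\in\ker\pi$. The minor $\det\pi_I$ is $\pm1$ if $I$ omits exactly one group for each label, and it is $0$ otherwise. Therefore $\mathcal E_\pi=\mathcal E$.

If a fair classifier has a rate equal to $0$ or $1$, every group has that rate for that label. Since all feature values have positive probability, the classifier is then constant. Theorem 1 now follows from Proposition 7 and Lemma 8 with $b=0$.

In the setting of Corollary 2, the terms of (1) are comparable to $2^{-\Psi(\mathbf n)}$, where
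$$\Psi(x)=\sum_ax_a\Big(1-\sum_y\alpha_{ay}\Big)+\sum_y\max_a\alpha_{ay}x_a=\max_\theta\sum_ax_a\Big(1-\sum_y(1-\theta_{ay})\alpha_{ay}\Big).$$
Here $\theta$ ranges over non-negative arrays with $\sum_a\theta_{ay}=1$. The function $\Psi$ is Lipschitz and positively homogeneous.

If $\Psi>0$ on the probability simplex, then $\Psi(\mathbf n)\ge\delta|\mathbf n|$ and the series converges. If $\Psi(x)\le0$ at some point of the simplex, the terms at $\mathbf n=\lfloor tx\rfloor$, $t\to\infty$, are bounded below and the series diverges. By the minimax theorem, the minimum of $\Psi$ on the simplex equals
$$\max_\theta\min_a\Big(1-\sum_y(1-\theta_{ay})\alpha_{ay}\Big).$$
Theorem 1, applied with an open set $U$ that avoids the diagonal, gives the corollary. ∎

### A.4 Proof for Theorem 3

Put $b_n=2^{-kn}w(n)^{-d}$.

**Divergence.** In this case $\lambda<1$. If $\lambda>0$, the model is of exponential type and the diagonal terms of (1) are comparable to $b_n$, so Theorem 1(2) applies. If $\lambda=0$, cover $K$ by $2^{kn}$ translates of $K^{(n)}$. This gives
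$$\mathbb E|\pi_cK|^{1/d}\le C2^{kn/d}\,\mathbb E\|R(n)\|\to0,$$
and Lemma 8(2) applies.

**Convergence.** In this case $\lambda>0$. If $\lambda=1$, choose $\mu\in(2^{-k/d},1)$ and let $n_j$ be the first index with $w(n_j)\le\mu^j$. For large $j$ these indices are distinct and $w(n_j)\asymp\mu^j$. We reject all other values and run the argument below along this subsequence. We may therefore assume that $0<\lambda<1$ and, after changing finitely many terms of $w$, that $w$ is decreasing.

Fix $c\in(0,\infty)^{km}$. Put $B_N=\sum_{n\ge N}b_n$ and $\rho=2^{-1/(k-1)}$. Singling out the largest coordinate of $\mathbf n$ and using Young's convolution inequality, we get
$$\sum_{n_1,\dots,n_k\ge N}\frac{2^{-|\mathbf n|}}{V_\pi(\mathbf n)}\le C\sum_{n\ge N}2^{-n}\Big(\sum_{j=N}^n\frac{2^{-j}}{w(j)^m}\Big)^{k-1}=C\sum_{n\ge N}\Big(\sum_{j=N}^n\rho^{\,n-j}\,b_j^{1/(k-1)}\Big)^{k-1}\le CB_N.$$
Proposition 7(1), applied to the shifted weights, gives $\mathbb E[1/|\pi_cK^{(N)}|]\le C2^{kN}B_N$. By Markov's inequality there is a constant $C_1$ such that each event
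$$G_n=\Big\{|\pi_cK^{(n+1)}|\ge\frac{2^{-kn}}{C_1B_n},\quad\|R(n+1)/c\|\le C_1w(n)\Big\}$$
has probability at least $1/2$.

Let $F_n$ be the event that, for some $z\in K^{(n+1)}$, the vector $(q(n)+z)/c$ lies in $\ker\pi$ and its $(k,1)$ coordinate exceeds its $(k,0)$ coordinate. Let $p_n$ be the probability of $F_n$ given $(q(j))_{j>n}$.

Put $x=q(n)/(c\,w(n))$. On $G_n$, the event $F_n$ occurs whenever
$$x_{k1}\in[5C_1,6C_1],\qquad x_{ky}\in[2C_1,3C_1]\ \ (y\ne1),\qquad\pi x\in-\pi_cK^{(n+1)}/w(n).$$
These conditions define a subset of $[C_1,7C_1]^{km}$ of measure $C_1^m|\pi_cK^{(n+1)}|/w(n)^d$. The density of $x$ is bounded below on this cube, uniformly in $n$. Hence
$$p_n\ge\delta\,1_{G_n}\,b_n/B_n.$$

The series $\sum b_n/B_n$ diverges, because each of its tails is at least $\sum_{n\ge N}b_n/B_N=1$. Let $T=\sum_{n=N}^{N'}b_n/B_n$. The variable $\sum_{n=N}^{N'}1_{G_n}b_n/B_n$ is at most $T$ and has mean at least $T/2$. It is therefore at least $T/4$ with probability at least $1/3$.

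Integrating out $q(N),q(N+1),\dots$ in turn, and using $e^p(1-p)\le1$, gives
$$\mathbb E\prod_{n=N}^{N'}e^{p_n}(1-1_{F_n})\le1.$$
Consequently $\mathbb P\big(\bigcup_{n=N}^{N'}F_n\big)\ge1/3-e^{-\delta T/4}$. Letting $N'\to\infty$ and then $N\to\infty$ shows that infinitely many $F_n$ occur with probability at least $1/3$. By Kolmogorov's zero–one law, this probability is one.

By Fubini's theorem, almost surely infinitely many $F_n$ occur for almost every $c$. This property does not involve $q(0)$, and $Z$ has a density given $(q(n))_{n\ge1}$. So it holds almost surely at $c=Z$. Each such $F_n$ yields a non-trivial fair deterministic classifier whose smallest accepted value is $n$. ∎

### A.5 Proof for Theorem 4

Take $\pi$ to be the identity of $\mathbb R^{km}$. Then
$$\mathcal E_\pi=\prod_a\sum_n\frac{2^{-n}}{\prod_yw_{ay}(n)}.$$
For $\gamma\in(0,1)^m$, apply Proposition 7 and Lemma 8 with $b=(\gamma,\dots,\gamma)$. They show that $\mathbb P(\gamma\in\Omega_{\rm det})$ is positive if $\mathcal E_\pi<\infty$ and zero otherwise. The theorem follows from $\mathbb E|\Omega_{\rm det}|=\int\mathbb P(\gamma\in\Omega_{\rm det})\,d\gamma$. ∎

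### A.6 Proof for Theorem 5

The set $K$ of a refinement is a finite union of translates of the original $K^{(N)}$. Part 2 therefore follows from Proposition 7(2) and Lemma 8(2).

For part 1, let $Q(x,r)$ denote the closed sup-norm ball. For a set $J$ of feature values, put
$$\mathcal Z_a(J)=\Big\{\sum_{j\in J}t_jq_a(j):0\le t_j\le1\Big\},$$
and write $\mathcal Z_a$ when $J$ contains all values. Then $\Omega_{\rm sto}=\bigcap_a(\mathcal Z_a/Z_a)$.

**Step 1: reduction to finitely many targets.** The support function of $\mathcal Z_a-Z_a/2$ is $v\mapsto\frac12\sum_j|\langle v,q_a(j)\rangle|$. The sub-values of $0$ contribute an average of $L$ independent, identically distributed terms. By the law of large numbers and equicontinuity, this average converges uniformly on the unit sphere to a positive continuous function.

Hence there is $\kappa\in(0,1)$, independent of $N$ and $L$, such that with probability tending to one as $L\to\infty$,
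$$Q(Z_a/2,2\kappa)\subset\mathcal Z_a\quad\text{for all }a. \tag{9}$$
If (9) holds and $Z\le2$, then $Q(\mathbf 1/2,\kappa)\subset\Omega_{\rm sto}$.

Put $\beta=\varepsilon\kappa/4$ and fix a finite $\beta$-net of $[0,1]^m$. Call a net point $\gamma$ *deep* if $Q(\gamma,\beta)\subset\Omega_{\rm sto}$. For any $\gamma'\in\Omega_{\rm sto}$, convexity gives
$$Q\big((1-\varepsilon/2)\gamma'+\varepsilon\mathbf 1/4,\;2\beta\big)\subset\Omega_{\rm sto}.$$
So $\gamma'$ is within $\varepsilon/2$ of a deep point. It suffices to find a point of $\Omega_{\rm det}$ within $\beta$ of every deep point.

**Step 2: freezing the normalizers.** Reserve one sub-value of $0$ and call it $*$. Let $J$ consist of the other sub-values whose noise variables are all at most $\Lambda$.

The expected $q$-mass outside $J$ is arbitrarily small when $N$, $\Lambda$ and $L$ are large. In each coordinate, the total mass of the sub-values has mean close to one and variance $O(1/L)$. Fix large $N$ and $\Lambda$. Then for all large $L$, the following hold together with probability at least $1-\varepsilon/2$:

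- the inclusions (9);
- $Z\in[1/2,2]^{km}$;
- the mass outside $J$ is at most $\beta/8$ in every coordinate.

On this event, $\mathcal Z_a/Z_a\subset\mathcal Z_a(J)/Z_a+Q(0,\beta/4)$. Comparing support functions shows that every deep $\gamma$ satisfies, with $c=Z$,
$$Q(\gamma,\beta/4)\subset\mathcal Z_a(J)/c_a\ \text{ for all }a,\qquad\big\|\big(q(*)+R(N+1)\big)/c\big\|\le\beta/4. \tag{10}$$

For fixed $c$ and $\gamma$, call a deterministic $f$ *successful* if it rejects the value $N$ in every group and the array $\big(\sum_jf(a,j)q_{ay}(j)/c_{ay}\big)_{a,y}$ lies in $\ker\pi$, within $\beta$ of $(\gamma,\dots,\gamma)$. Let $F(c,\gamma)$ be the event that (10) holds and no $f$ is successful.

This event does not involve $q(N)$. Given all other variables, $Z$ has a density bounded by a constant $C_N$ that does not depend on $L$. Therefore
$$\mathbb P\big(F(Z,\gamma),\ Z\in[1/2,2]^{km}\big)\le C_N\int_{[1/2,2]^{km}}\mathbb P(F(c,\gamma))\,dc.$$
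By dominated convergence and a union bound over the net, it remains to show that $\mathbb P(F(c,\gamma))\to0$ as $L\to\infty$, for fixed $\gamma$ and $c\in[1/2,2]^{km}$.

**Step 3: exact correction by the tail.** Condition on $(q(n))_{n>N}$. By Proposition 7(1), the set $T=\pi_cK^{(N+1)}$ almost surely has positive measure. Choose $z^0\in K^{(N+1)}$ such that $\pi_cz^0$ is a Lebesgue density point of $T$.

Next condition on the sub-values other than $*$. We may assume that $c_a\gamma-z_a^0\in\mathcal Z_a(J)$ for every $a$, since otherwise (10) fails. The coefficient vectors $t\in[0,1]^J$ that represent this point form a polytope. A vertex of it has at most $m$ fractional entries. Rounding them down gives a subset sum $u_a$ over $J$ with
$$\|u_a-(c_a\gamma-z_a^0)\|\le m\Lambda/L.$$

Accept these subsets, and accept $*$ in every group. Then
$$-\pi_c\big(u+q(*)\big)=\pi_cz^0+\frac{e-W}{L},\qquad W=L\,\pi_cq(*),$$
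where $e$ is fixed by the conditioning and $\|e\|\le4m\Lambda$. The vector $W$ is independent of the conditioning and has a bounded density that does not depend on $L$. Since $\pi_cz^0$ is a density point, the displayed vector lies in $T$ with probability tending to one, uniformly in $e$.

When it does, it equals $\pi_cz$ for some $z\in K^{(N+1)}$. Accept also the tail values that make up $z$. The array $(u+q(*)+z)/c$ lies exactly in $\ker\pi$. Under (10), its distance from $(\gamma,\dots,\gamma)$ is at most $\beta/4+2m\Lambda/L$, which is less than $\beta$ for large $L$. The classifier is therefore successful.

Thus the probability of $F(c,\gamma)$ given $(q(n))_{n>N}$ tends to zero almost surely. Dominated convergence completes the proof. ∎
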